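# NOISE SENSITIVITY GOVERNS THE GLOBAL LINEAR RATE OF THE LINEARLY INVOLVED GMC ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of [Abe-Yamagishi-Yamada'19] converges to a global minimizer of the overall convex least-squares model with a linearly involved generalized minimax concave (GMC) penalty. We determine its global speed for every observation $y$, up to constant factors that depend on the model and the step sizes but not on $y$. For starting points within distance $R\ge1$ of the fixed point set, the worst-case number of iterations needed to halve that distance is of exact order $\Lambda(y)+\chi R$. Here $\Lambda(y)$ is the sensitivity of the fitted signal to perturbations of $y$, and $\chi\in\{0,1\}$ indicates whether the GMC matrix has a nontrivial null space. No rank, uniqueness or strict complementarity assumption is used. The result extends to all polyhedral norms, and to arbitrary norms under two rank conditions. We also find the supremum of $\Lambda$ exactly, and give a high-probability bound under Gaussian noise that remains valid on the boundary of the convexity condition.

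***Index Terms***— Generalized minimax concave penalty, LiGME model, proximal splitting, linear convergence, noise sensitivity

## 1. INTRODUCTION

A signal that is sparse after a linear transform $L\in\mathbb R^{l\times n}$ can be estimated from $y\in\mathbb R^m$ through the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ J_y(x):=\tfrac12\|y-Ax\|^2+\mu\Psi_B(Lx),\quad\mu>0,\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $\Psi$ is a norm on $\mathbb R^l$, $B$ is a matrix with $l$ columns, and

$$\Psi_B(q):=\Psi(q)-\min_{v\in\mathbb R^l}\left[\Psi(v)+\tfrac12\|B(q-v)\|^2\right]\ge0 .$$

For $\Psi=\|\cdot\|_1$, this is Selesnick's *GMC penalty* [1], which extends the minimax concave penalty [2]. The choice $B=\mathrm O$ then gives LASSO [3] and the TV smoother [4]. Although $\Psi_B$ is nonconvex in general, $J_y$ is convex if

$$Q:=A^{\mathsf T}A-\mu L^{\mathsf T}B^{\mathsf T}BL\succeq\mathrm O.\tag{2}$$

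Under (2), Abe, Yamagishi and Yamada [5, Theorem 2] proved that an explicit iteration converges to a global minimizer when $\Psi=\|\cdot\|_1$ and $\operatorname{rank}L=l$. The guarantee was later extended to general $\Psi$ and $L$, under the name *LiGME model* [6], and to constraints and non-quadratic losses (see [7] and references therein). These convergence theorems give no rate, and slow convergence was observed in [5, Section 4]. This leads us to ask: *which property of the recovery problem decides how many iterations are needed?*

General theory gives a partial answer. Piecewise linear-quadratic problems satisfy a local error bound [8], from which primal-dual methods inherit linear convergence [9]. This reasoning also applies to (1) for polyhedral $\Psi$ and fixed $y$, so we do not claim qualitative linear convergence as new. However, its iteration count is quadratic in an error bound constant that depends on $y$ in an unspecified way. Fercoq [10] showed that such counts can be coarse, and obtained finer upper bounds from a smoothed duality gap. Two-stage upper bounds based on active set identification are found in [11, 12]. A condition number that controls both complexity and recovery performance in convex sparse recovery is studied in [13].

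Our answer is a pair of matching upper and lower bounds for each observation. Let $\Lambda(y)$ be the largest factor by which the estimator amplifies a perturbation of $y$ in the fitted signal $Ax^\star$. Suppose that $\Psi$ is polyhedral, which includes every model in [5], or that $\operatorname{rank}L=\operatorname{rank}B=l$. We show that, within unit distance of its fixed points, the unmodified algorithm has worst-case halving time of order $\Lambda(y)$ (Theorem 1). The constants depend on the model and the step sizes, but not on $y$. From this analysis we obtain global iteration bounds (Theorem 2), a necessary and sufficient condition for a rate common to all observations, and a bound under Gaussian noise (Corollary 1).

## 2. PRELIMINARIES

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $E^\dagger$ for the pseudo inverse of $E$. For $E\succeq\mathrm O$, let $\|x\|_E^2:=x^{\mathsf T}Ex$. The dual unit ball of $\Psi$ is $\mathbb B:=\{w\mid\langle w,\cdot\rangle\le\Psi\}$. Thus $w\in\partial\Psi(q)$ if and only if $w\in\mathbb B$ and $\langle w,q\rangle=\Psi(q)$. The norm $\Psi$ is *polyhedral* if $\mathbb B$ is a polytope. The projection onto $\mathbb B$ is $\mathrm P_{\mathbb B}$, and $\operatorname{Prox}_f(x)$ is the minimizer of $f+\frac12\|\cdot-x\|^2$.

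Throughout, we assume $A\ne\mathrm O$ and (2). We put $M:=B^{\mathsf T}B$, $\mathcal S(y):=\arg\min J_y$, and

$$\theta:=\max_{Ax\ne0}\frac{\mu\|BLx\|^2}{\|Ax\|^2}\in[0,1],\qquad G:=2\mu\max_{\|p\|\le1}\Psi(LA^\dagger p).$$

For a nonzero $B$ designed by [5, Proposition 2], $\theta$ is the parameter of that design.

### 2.2. The proximal splitting algorithm

Define $T_y:(x,v,w)\mapsto(\xi,\zeta,\eta)$ on $\mathbb R^n\times\mathbb R^l\times\mathbb R^l$ by

$$\begin{aligned}
\xi&:=x-\tfrac1\sigma\left[Qx+\mu L^{\mathsf T}(Mv+w)-A^{\mathsf T}y\right],\\
\zeta&:=\operatorname{Prox}_{(\mu/\tau)\Psi}\left[v+\tfrac\mu\tau M\big(L(2\xi-x)-v\big)\right],\\
\eta&:=\mathrm P_{\mathbb B}\left[w+L(2\xi-x)\right].
\end{aligned}$$

For $\Psi=\|\cdot\|_1$, this is the operator $T_{\rm LCP}$ of [5]. The parameters $\sigma,\tau>0$ and $\kappa>1$ are always assumed to satisfy¹

$$\sigma\mathrm I\succeq\tfrac\kappa2A^{\mathsf T}A+\mu L^{\mathsf T}L,\quad
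\tau\ge\left(\tfrac\kappa2+\tfrac2\kappa\right)\mu\|B\|^2,\quad
\mathcal P:=\begin{bmatrix}\frac\sigma\mu\mathrm I&-L^{\mathsf T}M&-L^{\mathsf T}\\-ML&\frac\tau\mu\mathrm I&\mathrm O\\-L&\mathrm O&\mathrm I\end{bmatrix}\succ\mathrm O.\tag{3}$$

¹ This is the rule [5, (12)], with $\|B\|^2$ as in [6] where [5] prints $\|B^{\mathsf T}B\|^2$. Our $\mathcal P$ is the matrix [5, (13)] divided by $\mu$.

**Fact 1** ([5, Theorems 1 and 2], [6, Theorem 1], [7, Theorem 1]). *For every $y$, the set $\mathcal S(y)$ is nonempty and consists of the $x$-components of $\mathcal Z(y):=\operatorname{Fix}(T_y)$. The operator $T_y$ is averaged nonexpansive in $\|\cdot\|_{\mathcal P}$. Hence every sequence $z_{k+1}=T_yz_k$ converges to some $z_\infty\in\mathcal Z(y)$.*

We measure the error by $d_y(z):=\min_{z^\star\in\mathcal Z(y)}\|z-z^\star\|_{\mathcal P}$, which does not increase along the iteration.

## 3. NOISE SENSITIVITY AND CONVERGENCE RATE

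### 3.1. Noise sensitivity of the convexity-preserving model

We first introduce a quantity that depends on the estimator alone.

**Definition 1.** Let $\mathcal F(y):=A\mathcal S(y)$ be the set of fitted signals. The *noise sensitivity* at $y$ is

$$\Lambda(y):=\sup\left\{\frac{\operatorname{dist}(p',\mathcal F(y))}{\|y'-y\|}\ \middle|\ y'\ne y,\ p'\in\mathcal F(y')\right\}.$$

**Proposition 1** (Range of the noise sensitivity).

*(a) For every norm $\Psi$, we have $\Lambda\ge1$ and $\sup_y\Lambda(y)=1/(1-\theta)$, where $1/0:=\infty$.*

*(b) If $\Psi$ is polyhedral, then $\Lambda(y)<\infty$ for every $y$, even if $\theta=1$.*

The next bound shows that large values of $\Lambda$ are rare. It does not involve $B$.

**Proposition 2** (Gaussian noise). *Let $\Psi$ be any norm, and let $y$ be Gaussian with arbitrary mean and covariance $\nu^2\mathrm I$, $\nu>0$. Put $r:=\operatorname{rank}A$ and $\Gamma:=r+2\sqrt r\,G/\nu$. For every $\alpha\in(0,1)$, we have $\Lambda(y)\le4\Gamma/\alpha$ with probability at least $1-\alpha$.*

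### 3.2. How fast the algorithm converges

**Assumption 1.** Either (i) $\Psi$ is polyhedral, or (ii) $\operatorname{rank}L=\operatorname{rank}B=l$.

Case (i) covers the GMC penalty with arbitrary $L$. Case (ii) admits, e.g., group norms and the nuclear norm. Set $\chi:=0$ if $\operatorname{rank}B=l$, and $\chi:=1$ otherwise.

**Definition 2.** The *halving time* $K(y,R)$ is the least $k\ge1$ such that $d_y(T_y^kz)\le\frac12d_y(z)$ for all $z$ with $d_y(z)\le R$. It is $\infty$ if there is no such $k$.

**Theorem 1** (Matching bounds for every observation). *Under (2), (3) and Assumption 1, there are constants $c,C>0$, independent of $y$, with the following properties.*

*(a) For all $y$ and $z$,*

$$d_y(T_yz)\le\left(1-\frac{c}{\Lambda(y)+\chi d_y(z)}\right)d_y(z).$$

*(b) For all $y$ and all $R\ge1$,*

$$c\,\big(\Lambda(y)+\chi R\big)\le K(y,R)\le C\,\big(\Lambda(y)+\chi R\big).$$

*For each $t_0\in(0,1]$, the constants can be chosen common to all models obtained by replacing $B$ with $tB$, $t\in[t_0,1]$.*

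In case (i), the constants involve Hoffman constants of the model. In case (ii), the constant in (a) can be chosen to depend only on $\mu$, $\kappa$, and the norms of $A,L,B,\mathcal P$ and their pseudo inverses. It is then independent of $\Psi$ and of the dimensions.

**Theorem 2** (Number of iterations). *In the setting of Theorem 1, let $0<\varepsilon\le1\le R$, $d_y(z_0)\le R$ and $z_{k+1}=T_yz_k$. Then $\|z_k-z_\infty\|_{\mathcal P}\le\varepsilon$ holds in each of the following cases:*

*(a) $k\ge C\left[\chi R+\log R+\Lambda(y)\log(2/\varepsilon)\right]$.*

*(b) $\Psi$ is polyhedral and $k\ge C_B\left[\chi R+\Lambda(y)+\log(2R/\varepsilon)\right]$.*

*Both constants are independent of $y,z_0,R,\varepsilon$. The constant $C$ is also uniform over $tB$ as in Theorem 1, whereas $C_B$ need not be.*

By (b), for a fixed polyhedral model, an unfavorable observation costs only an additive delay of order $\Lambda(y)$. Combining Theorem 1(b) with Propositions 1 and 2 gives the effect of $\theta$.

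**Corollary 1** (Worst and typical observations). *In the setting of Theorem 1, the following hold with constants that are uniform over $tB$, $t\in[t_0,1]$.*

*(a) $\dfrac c{1-\theta}\le\sup_yK(y,1)\le\dfrac C{1-\theta}$. In particular, $K(\cdot,1)$ is bounded if and only if $\theta<1$.*

*(b) For $y$ as in Proposition 2, $K(y,1)\le C\Gamma/\alpha$ with probability at least $1-\alpha$, even if $\theta=1$.*

The propositions and theorems are proved in the Appendix.

## 4. EXAMPLES

Let $n=m=l=1$, $A=L=\mu=1$, $\Psi=|\cdot|$, $B=\sqrt\theta$ with $\theta\in[\frac12,1]$, and $(\sigma,\tau,\kappa)=(3,2,2)$. Then

$$T_y(x,0,1)=(\xi,0,1),\qquad\xi=x-\tfrac13\left[(1-\theta)x+1-y\right],$$

provided that $0\le2\xi-x\le1$. We start from $z_0=(1,0,1)$.

For $\theta<1$ and $y=1$, we have $\mathcal Z(y)=\{(0,0,1)\}$, $\Lambda(y)=1/(1-\theta)$ and $x_k=(1-\frac{1-\theta}3)^k$. Hence the product $\Lambda(y)\log(2/\varepsilon)$ in Theorem 2(a) is necessary if the constant is to be uniform in $\theta$. The ratio of the error to the step length is $3/(1-\theta)$. An analysis that squares the error bound constant therefore gives a halving time of order $(1-\theta)^{-2}$ at best, while the true order is $(1-\theta)^{-1}$.

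For $\theta=1$, the estimator is hard thresholding, with $\mathcal F(1)=[0,1]$. For $y=1-s$ with $s\in(0,\frac12]$, we have $\mathcal S(y)=\{0\}$ and $\Lambda(y)=1/s$. The iterates satisfy $x_{k+1}=x_k-s/3$ while $x_k\ge2s/3$, which exhibits the delay in Theorem 2(b). The formula for $\Lambda$ also shows that the order $1/\alpha$ in Proposition 2 cannot be improved.

Finally, Assumption 1 cannot simply be omitted. Take $A=[1\ \ 0]$, $B=\frac12A$, $L=\mathrm I_2$, $\mu=1$, $\Psi=\|\cdot\|_4$ and $y=5$. Then $\Lambda(y)\le4/3$, and the only fixed point is $x^\star=(5,0)$, $v^\star=w^\star=(1,0)$. At $z=(x^\star,v,w^\star)$ with $v=(1,t)$, only the $v$-component moves, and

$$\|\zeta-v\|\le\|\nabla\Psi(v)-\nabla\Psi(v^\star)\|/\tau=O(t^3)\quad(t\downarrow0).$$

Since $d_y(z)$ is of order $t$, inequality (17) below gives $K(y,1)=\infty$.

## 5. CONCLUDING REMARK

For polyhedral norms, and for all norms under two rank conditions, we have strengthened the convergence theorem of [5, 6] to a global linear rate with a matching lower bound on the halving time. Up to constant factors, the observation affects this time only through the noise sensitivity of the estimator. In the rank-deficient polyhedral case the constants may be large, and we have not bounded their growth with the dimension.

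## Appendix

Replacing $(A,y,\sigma,\tau,\mu)$ by $(A/\sqrt\mu,y/\sqrt\mu,\sigma/\mu,\tau/\mu,1)$ leaves $T_y$, $\mathcal P$, $\theta$, $\Lambda(y)$ and $\Gamma$ unchanged. We therefore assume $\mu=1$.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $(A,L,B,\Psi,\sigma,\tau,\kappa)$. The matrix $B$ enters these constants only through bounds on $\|B\|$, $\|\mathcal P\|$, $\|\mathcal P^{-1}\|$ and the number $H$ in Lemma 2. These bounds are uniform over $tB$, $t\in[t_0,1]$. Indeed, (3) persists for $t\le1$ by a Schur complement, $\mathcal P$ is continuous in $t$, and $H/t_0$ serves for all such $t$. This gives the uniformity claimed in the theorems.

### A. Basic relations

For $z=(x,v,w)$, let $\mathcal A_y(z)$ be the set of all $a=(a_1,a_2,a_3)$ such that

$$a_1=Qx+L^{\mathsf T}(Mv+w)-A^{\mathsf T}y,\qquad u\in\partial\Psi(v),\qquad w\in\partial\Psi(q),\tag{4}$$

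where $u:=a_2+M(Lx-v)$ and $q:=a_3+Lx$. Put $N:=\operatorname{diag}(Q,M,\mathrm O)$. The optimality conditions of the proximity operator and the projection give

$$z^+=T_yz\iff(\mathcal P-N)(z-z^+)\in\mathcal A_y(z^+).\tag{5}$$

In particular, $\mathcal Z(y)=\{z\mid0\in\mathcal A_y(z)\}$. If $\Delta$ denotes the difference between two pairs $(z,a)$ satisfying (4), then

$$\langle\Delta a,\Delta z\rangle=\|\Delta x\|_Q^2+\|B\Delta v\|^2+\langle\Delta u,\Delta v\rangle+\langle\Delta q,\Delta w\rangle\ge\|\Delta z\|_N^2.\tag{6}$$

By (3), $\mathcal P\succeq\frac\kappa2N$, because $z^{\mathsf T}(\mathcal P-\frac\kappa2N)z$ equals

$$x^{\mathsf T}\left(\sigma\mathrm I-\tfrac\kappa2A^{\mathsf T}A-L^{\mathsf T}L\right)x+\|w-Lx\|^2+\tfrac\kappa2\left\|BLx-\tfrac2\kappa Bv\right\|^2+\tau\|v\|^2-\left(\tfrac\kappa2+\tfrac2\kappa\right)\|Bv\|^2.$$

For any $z,z'$, put $D:=T_yz-T_yz'$, $e:=z-z'-D$ and $g:=\langle(\mathcal P-N)e,D\rangle$. By (5) and (6), $g\ge\|D\|_N^2$. Thus $2|\langle Ne,D\rangle|\le2\sqrt{2g/\kappa}\,\|e\|_{\mathcal P}\le\kappa^{-1/2}(\|e\|_{\mathcal P}^2+2g)$, and so

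$$\|z-z'\|_{\mathcal P}^2-\|D\|_{\mathcal P}^2=\|e\|_{\mathcal P}^2+2g+2\langle Ne,D\rangle\ge(1-\kappa^{-1/2})\left(\|e\|_{\mathcal P}^2+2g\right).\tag{7}$$

Dropping $g$ recovers the averagedness in Fact 1. We will keep $g$, as is done with the duality gap in [10].

By (2), $\ker A\subset\ker BL$. Hence $J_y(x)-\Psi(Lx)$ is a continuous function of $Ax$. The minimum of $\Psi(Lx)$ subject to $Ax=p$ is attained, being a distance to a subspace, and is a seminorm of $p\in\operatorname{ran}A$. Thus $\min_{Ax=p}J_y(x)$ is continuous in $p$ and at least $\frac12\|y-p\|^2$. It follows that $\mathcal F(y)$ is compact, and that $J_y+s\|A(\cdot-x)\|$ has a minimizer for all $x$ and $s\ge0$.

For $z^\star=(x^\star,v^\star,w^\star)\in\mathcal Z(y)$, put $u^\star:=M(Lx^\star-v^\star)\in\partial\Psi(v^\star)$. Then (4) gives $A^{\mathsf T}(y-Ax^\star)=L^{\mathsf T}(w^\star-u^\star)$. Since $L^{\mathsf T}u^\star\in\operatorname{ran}(BL)^{\mathsf T}\subset\operatorname{ran}A^{\mathsf T}$, we have $L^{\mathsf T}w^\star\in\operatorname{ran}A^{\mathsf T}$. Multiplying the same equation by $(A^\dagger)^{\mathsf T}$ and using $u^\star,w^\star\in\mathbb B$, we obtain

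$$\|p-AA^\dagger y\|\le G,\qquad\|p'-p\|\le\|y'-y\|+2G\qquad(p\in\mathcal F(y),\ p'\in\mathcal F(y')).\tag{8}$$

**Fact 2** (Hoffman [14]). *For every matrix $E$ there is $H_E$ such that $\operatorname{dist}(p,\{p'\mid Ep'\le b\})\le H_E\|(Ep-b)_+\|$ for all $p$ and all $b$ for which this set is nonempty.*

### B. Proofs of Propositions 1 and 2

*Proof of Proposition 1(a).* Letting $y'-y$ tend to infinity in $\operatorname{ran}A$, the first bound in (8) gives $\Lambda(y)\ge1$. If $z'\in\mathcal Z(y')$, then $(A^{\mathsf T}(y'-y),0,0)\in\mathcal A_y(z')$. So (6) gives

$$\langle y'-y,p'-p\rangle\ge(1-\theta)\|p'-p\|^2\qquad(p\in\mathcal F(y),\ p'\in\mathcal F(y')).\tag{9}$$

Hence $\Lambda\le1/(1-\theta)$, and $\mathcal F$ is single-valued if $\theta<1$.

Let $e$ attain the maximum defining $\theta$. Since $\theta A^{\mathsf T}A-L^{\mathsf T}ML\succeq\mathrm O$, we have $Qe=(1-\theta)A^{\mathsf T}Ae$. After adding an element of $\ker A$, we may assume that $e$ minimizes $\Psi\circ L$ on $e+\ker A$. Then $L^{\mathsf T}w=A^{\mathsf T}y_0$ for some $w\in\partial\Psi(Le)$ and some $y_0$. Choose $t_1>0$ with $t_1MLe\in\mathbb B$. By (4),

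$$(te,0,w)\in\mathcal Z\big(y_0+(1-\theta)tAe\big)\qquad(0\le t\le t_1).$$

If $\theta<1$, this gives $\Lambda(y_0)=1/(1-\theta)$. If $\theta=1$, both $0$ and $t_1Ae$ belong to $\mathcal F(y_0)$. For $y=y_0-sAe$ with $s>0$, (9) gives $\langle Ae,p\rangle\le0$ for all $p\in\mathcal F(y)$. Hence $\operatorname{dist}(t_1Ae,\mathcal F(y))\ge t_1\|Ae\|$, so $\Lambda(y)\ge t_1/s$. Let $s\downarrow0$. ∎

*Proof of Proposition 1(b).* We follow Robinson's argument [8]; see [15] for the piecewise linear structure of a scaled GMC model. The graph of $\partial\Psi$ is a finite union of polyhedra. By (4), the graph of $\mathcal F$ is therefore a union of nonempty polyhedra $\mathcal G_1,\dots,\mathcal G_I$.

Fix $y$. Let $y_i$ be the point nearest to $y$ in the projection of $\mathcal G_i$ onto the observation space. Put

$$s_i:=\|y_i-y\|,\qquad D_i:=\max_{p\in\mathcal F(y_i)}\operatorname{dist}(p,\mathcal F(y)).$$

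If $(y',p')\in\mathcal G_i$, then $\|y'-y\|\ge s_i$. By Fact 2, $\operatorname{dist}(p',\mathcal F(y_i))\le H'\|y'-y_i\|$, where $H'$ depends only on the polyhedra. Hence

$$\operatorname{dist}(p',\mathcal F(y))\le2H'\|y'-y\|+D_i.\tag{10}$$

Since $D_i=0$ when $s_i=0$, we get $\Lambda(y)\le2H'+\sum_{i:s_i>0}D_i/s_i<\infty$. ∎

*Proof of Proposition 2.* We use the touching paraboloids of the Alexandrov–Bakelman–Pucci method [16]. For a different smoothed analysis of error bounds, in matrix games, see [17].

Since $\mathcal F(y)=\mathcal F(AA^\dagger y)$, it suffices to work in $\operatorname{ran}A$, which we identify with $\mathbb R^r$. The function $\phi(y):=\frac12\|y\|^2-\min J_y$ is a finite maximum of the affine functions $\langle\cdot,Ax\rangle-\frac12\|Ax\|^2-\Psi_B(Lx)$ over $x\in\mathbb R^n$, in the sense that this maximum is attained and real-valued. It is therefore convex, and $\mathcal F(y)\subset\partial\phi(y)$.

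Put $t:=\Gamma/\alpha\ge1$ and $\beta:=1+t$. Let $\mathcal K$ be the set of all $y$ for which some $p$ satisfies

$$\phi(y'')\le\phi(y)+\langle p,y''-y\rangle+\tfrac\beta2\|y''-y\|^2\quad\text{for all }y''.\tag{11}$$

This inequality forces $\mathcal F(y)=\partial\phi(y)=\{p\}$. By (8), $\|p-y\|\le G$. Hence $\mathcal K$ is closed, and the map $\Xi(y):=(\beta y-p)/t$ moves each point of $\mathcal K$ by at most $b:=G/t$.

The map $\Xi$ is onto $\mathbb R^r$. Indeed, given $\xi$, any minimizer $y$ of the continuous coercive function $y\mapsto\min J_y+\frac t2\|y-\xi\|^2$ satisfies (11) with $p=y+t(y-\xi)$.

Let $y\in\mathcal K$ and $p'\in\mathcal F(y')$. Take $y''=y+(p'-p)/\beta$ in (11), and use $\phi(y'')\ge\phi(y')+\langle p',y''-y'\rangle$. This gives

$$\tfrac1{2\beta}\|p'-p\|^2\le\phi(y)-\phi(y')-\langle p',y-y'\rangle\le\langle p'-p,y'-y\rangle.$$

Thus $\Lambda\le2\beta\le4\Gamma/\alpha$ on $\mathcal K$. If also $y'\in\mathcal K$, adding the first inequality to its symmetric version gives $\|p'-p\|^2\le\beta\langle p'-p,y'-y\rangle$. It follows that $\Xi$ is $(\beta/t)$-Lipschitz.

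Let $\gamma$ be the Gaussian density on $\mathbb R^r$, with mean $\bar y$, and put

$$\gamma_-(\xi):=\gamma(\xi)\exp\left(-\frac{2b\|\xi-\bar y\|+b^2}{2\nu^2}\right).$$

Then $\gamma_-(\Xi(y))\le\gamma(y)$ on $\mathcal K$, so $\{\gamma_->s\}\subset\Xi(\mathcal K\cap\{\gamma>s\})$ for every $s>0$. Comparing volumes, integrating over $s$ and applying Jensen's inequality, we get

$$(1+1/t)^r\Pr(\mathcal K)\ge\int\gamma_-\ge\exp\left(-\frac{b\sqrt r}\nu-\frac{b^2}{2\nu^2}\right).$$

Since $t\ge\Gamma$ implies $b\le\nu$, we conclude that $\Pr(\mathcal K)\ge\exp(-\Gamma/t)\ge1-\alpha$. ∎

### C. Progress in one iteration

For $z^\star\in\mathcal Z(y)$, define

$$\begin{aligned}
f(x)&:=\Psi(Lx)-\langle w^\star,Lx\rangle\ge0,\\
h(x,v')&:=\langle M(Lx-v^\star),v'-v^\star\rangle-\tfrac12\|B(v'-v^\star)\|^2-\Psi(v')+\Psi(v^\star).
\end{aligned}$$

Also put $V:=\{v'\mid Bv'=Bv^\star,\ \Psi(v')\le\Psi(v^\star)\}$ and $W:=\{w'\in\mathbb B\mid L^{\mathsf T}w'=L^{\mathsf T}w^\star\}$.

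**Lemma 1.** *We have $\mathcal S(y)\times V\times W\subset\mathcal Z(y)$ and*

$$J_y(x)-\min J_y=\tfrac12\|x-x^\star\|_Q^2+f(x)+\max_{v'}h(x,v').\tag{12}$$

*Proof.* Let $\psi_x(v):=\Psi(v)+\frac12\|B(Lx-v)\|^2$. Then $h(x,v')=\psi_x(v^\star)-\psi_x(v')$, so

$$J_y(x)=\left[\tfrac12\|y-Ax\|^2+\langle w^\star,Lx\rangle-\psi_x(v^\star)\right]+f(x)+\max_{v'}h(x,v').$$

The bracket is quadratic in $x$ with Hessian $Q$. By (4), its gradient vanishes at $x^\star$, and so do the last two terms. This proves (12).

All three terms on the right of (12) are nonnegative. So, for $x\in\mathcal S(y)$, we have $Qx=Qx^\star$ and $f(x)=0$, and $v^\star$ minimizes $\psi_x$. Then every $v'\in V$ minimizes $\psi_x$, and every $w'\in W$ belongs to $\partial\Psi(Lx)$. Hence $0\in\mathcal A_y(x,v',w')$. ∎

**Lemma 2.** *Under Assumption 1, there is $H$, depending only on $(A,L,B,\Psi)$, with the following properties.*

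*(a) Let $(E,\varphi)$ be $(A,\Psi\circ L)$ or $(B,\Psi)$. For all $p,p'$ and all $\omega\in\operatorname{ran}E^{\mathsf T}$ with $\langle\omega,\cdot\rangle\le\varphi$, there is $p''$ such that $Ep''=Ep'$, $\varphi(p'')\le\varphi(p')$ and*

$$\|p-p''\|\le H\left[\|E(p-p')\|+\chi\big(\varphi(p)-\langle\omega,p\rangle\big)\right].$$

*(b) For all $w,w'\in\mathbb B$, there is $w''\in\mathbb B$ with $L^{\mathsf T}w''=L^{\mathsf T}w'$ and $\|w-w''\|\le H\|L^{\mathsf T}(w-w')\|$.*

*Proof.* (a) If $\chi=0$, then $\ker B=\{0\}$ and $\ker A\subset\ker L$. So $\varphi$ is constant along $\ker E$, and $p''=p-E^\dagger E(p-p')$ works.

If $\chi=1$, then $\varphi$ is the maximum of finitely many linear forms. Fact 2 gives $p''$ with $\|p-p''\|\lesssim\|E(p-p')\|+(\varphi(p)-\varphi(p'))_+$. It remains to note that

$$\varphi(p)-\varphi(p')\le\varphi(p)-\langle\omega,p\rangle+\langle\omega,p-p'\rangle$$

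and that $\langle\omega,p-p'\rangle=\langle\omega,E^\dagger E(p-p')\rangle\le\varphi(E^\dagger E(p-p'))\lesssim\|E(p-p')\|$.

(b) In case (i), apply Fact 2. In case (ii), $L^{\mathsf T}$ is injective and $w''=w'$ works. ∎

The next lemma is the main step. The decrease of $d_y^2$ in one iteration bounds the objective gap at a suitably corrected point.

**Lemma 3.** *Under Assumption 1, let $z=T_yz^-$ and $\delta:=d_y(z^-)^2-d_y(z)^2$. Then some $\tilde x$ satisfies*

$$J_y(\tilde x)-\min J_y\lesssim\delta,\qquad d_y(z)\lesssim\operatorname{dist}(A\tilde x,\mathcal F(y))+\sqrt\delta+\chi\delta.$$

*Proof.* Let $z^\star\in\mathcal Z(y)$ attain $d_y(z^-)$. Write $z=(x,v,w)$ and $a:=(\mathcal P-N)(z^--z)\in\mathcal A_y(z)$, with $u,q$ as in (4). Applying (7) to $z^-$ and $z^\star$ gives $\|a\|^2+\langle a,z-z^\star\rangle\lesssim\delta$. In (6), the term

$$\langle u-u^\star,v-v^\star\rangle=\left[\Psi(v)-\langle u^\star,v\rangle\right]+\left[\Psi(v^\star)-\langle u,v^\star\rangle\right]$$

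is a sum of two nonnegative parts, and $\langle\Delta q,\Delta w\rangle$ splits likewise. Hence each of the following quantities is $\lesssim\delta$:

$$\begin{gathered}\|a\|^2,\quad\|x-x^\star\|_Q^2,\quad\|B(v-v^\star)\|^2,\\ \Psi(v)-\langle u^\star,v\rangle,\quad\Psi(v^\star)-\langle u,v^\star\rangle,\quad\Psi(q)-\langle w^\star,q\rangle.\end{gathered}\tag{13}$$

*Step 1: the corrected point.* Put $\tilde x:=\operatorname{Prox}_f(x)$ and $b:=x-\tilde x$. Then $b=L^{\mathsf T}(\tilde w-w^\star)$ for some $\tilde w\in\partial\Psi(L\tilde x)$. Any element of $\mathbb B$ with the same image under $L^{\mathsf T}$ also lies in $\partial\Psi(L\tilde x)$. By Lemma 2(b), we may therefore assume $\|\tilde w-w^\star\|\le H\|b\|$. Since $Lx=q-a_3$,

$$f(\tilde x)+\|b\|^2=\langle\tilde w-w^\star,Lx\rangle\le\Psi(q)-\langle w^\star,q\rangle+H\|a_3\|\|b\|.$$

By (13) and Young's inequality, $f(\tilde x)+\|b\|^2\lesssim\delta$. Consequently, $\|\tilde x-x^\star\|_Q^2\lesssim\delta$.

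*Step 2: the objective gap.* Let $v'$ maximize $h(\tilde x,\cdot)$, and put $\beta:=\|B(v'-v^\star)\|$. Lemma 2(a) with $(p,p',\omega)=(v^\star,v',u^\star)$ lets us choose the maximizer so that $\|v'-v^\star\|\le H\beta$. We have

$$M(L\tilde x-v^\star)=u-a_2+M(v-v^\star-Lb)$$

and $\langle u,v'\rangle\le\Psi(v')$. Therefore

$$h(\tilde x,v')\le\Psi(v^\star)-\langle u,v^\star\rangle+\big(H\|a_2\|+\|B(v-v^\star)\|+\|BLb\|\big)\beta-\tfrac12\beta^2\lesssim\delta,$$

where the last step maximizes over $\beta$ and uses (13) and Step 1. Now (12) gives the first assertion.

*Step 3: the distance.* Choose $x'\in\mathcal S(y)$ with $Ax'$ nearest to $A\tilde x$. Apply Lemma 2(a) with $(p,p',\omega)=(\tilde x,x',L^{\mathsf T}w^\star)$. The resulting point belongs to $\mathcal S(y)$, since $J_y-\Psi\circ L$ depends only on $Ax$. Hence

$$\operatorname{dist}(x,\mathcal S(y))\le\|b\|+H\left[\operatorname{dist}(A\tilde x,\mathcal F(y))+\chi f(\tilde x)\right].$$

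Lemma 2(a) with $(p,p',\omega)=(v,v^\star,u^\star)$, together with (13), gives $\operatorname{dist}(v,V)\lesssim\sqrt\delta+\chi\delta$. Finally,

$$L^{\mathsf T}(w-w^\star)=a_1-Q(x-x^\star)-L^{\mathsf T}M(v-v^\star),$$

so Lemma 2(b) and (13) give $\operatorname{dist}(w,W)\lesssim\sqrt\delta$. The inclusion in Lemma 1 completes the proof. ∎

For fixed $y$ and $\rho>0$, define the sensitivity at scale $\rho$ by

$$\lambda(\rho):=\sup\left\{\frac\rho{\|y'-y\|}\ \middle|\ \operatorname{dist}(p',\mathcal F(y))\ge\rho\text{ for some }p'\in\mathcal F(y')\right\}.$$

Then $0<\lambda(\rho)\le\Lambda(y)$, and (8) gives $\lambda(\rho)\le2$ for $\rho\ge4G$. The following is a version, at a single scale, of the known passage from subregularity to quadratic growth [18].

**Lemma 4.** *If $\operatorname{dist}(Ax,\mathcal F(y))\ge2\rho$, then $J_y(x)-\min J_y\ge\rho^2/\lambda(\rho)$.*

*Proof.* We may assume $\lambda(\rho)<\infty$. Let $0<s<\rho/\lambda(\rho)$, and let $x'$ minimize $J_y+s\|A(\cdot-x)\|$. Then $0\in\partial J_y(x')+A^{\mathsf T}e$ for some $e$ with $\|e\|\le s$, that is, $x'\in\mathcal S(y-e)$. The choice of $s$ implies $\operatorname{dist}(Ax',\mathcal F(y))<\rho$, so $\|A(x'-x)\|>\rho$. Thus $J_y(x)\ge J_y(x')+s\rho\ge\min J_y+s\rho$. Let $s\uparrow\rho/\lambda(\rho)$. ∎

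### D. Proofs of Theorems 1 and 2

*Upper bounds in Theorem 1.* Let $C_1$ be a constant for both bounds in Lemma 3, and put $c_0:=1/(6C_1)$. If $0<t\le d_y(T_yz^-)$, then one of $\operatorname{dist}(A\tilde x,\mathcal F(y))$, $\sqrt\delta$ and $\chi\delta$ is at least $2c_0t$. In the first case, Lemma 4 gives $C_1\delta\ge(c_0t)^2/\lambda(c_0t)$. In all three cases we obtain, with a constant $c_1\in(0,1]$,

$$d_y(z^-)^2-d_y(T_yz^-)^2\ge\frac{c_1t^2}{1+\chi t+\lambda(c_0t)}.\tag{14}$$

Take $t=d_y(T_yz^-)\le d_y(z^-)$; the case $t=0$ is trivial. Since $1+\lambda\le2\Lambda(y)$,

$$d_y(z^-)^2\ge\left(1+\frac{c_1/2}{\Lambda(y)+\chi d_y(z^-)}\right)d_y(T_yz^-)^2.$$

As $(1+s)^{-1/2}\le1-s/4$ on $[0,1]$, this proves (a). Iterating (a) gives the upper bound in (b).

*Proof of Theorem 2.* Nonexpansiveness gives $\|z_k-z_\infty\|_{\mathcal P}\le2d_y(z_k)$. Since $d_y(z_k)$ is nonincreasing, it suffices to bound the number $k_\varepsilon$ of indices with $d_y(z_k)\ge\varepsilon/2$.

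Let $\mathcal D:=\{2^j\mid j\in\mathbb Z,\ \varepsilon/4<2^j\le R\}$. The intervals $[t,2t)$, $t\in\mathcal D$, cover $[\varepsilon/2,R]$. By (14), the number of indices with $d_y(z_k)\in[t,2t)$ is $\lesssim1+\chi t+\lambda(c_0t)$. Hence

$$k_\varepsilon\lesssim\chi R+\log(2R/\varepsilon)+\sum_{t\in\mathcal D}\lambda(c_0t).\tag{15}$$

Each term with $c_0t\ge4G$ is at most $2$. The other terms are at most $\Lambda(y)$, and their number is $\lesssim\log(2/\varepsilon)$. This proves (a).

For (b), we use (10) and $D_i\le\Lambda(y)s_i$. Suppose $(y',p')\in\mathcal G_i$ and $\operatorname{dist}(p',\mathcal F(y))\ge\rho$. Then $\rho\le4H'\|y'-y\|$ or $\rho\le2\Lambda(y)s_i$. Since $\|y'-y\|\ge s_i$,

$$\lambda(\rho)\le4H'+\sum_{i:\ \rho\le2\Lambda(y)s_i}\frac\rho{s_i}.\tag{16}$$

When (16) is summed over $\rho\in c_0\mathcal D$, each index $i$ contributes a geometric series whose sum is at most $4\Lambda(y)$. So the sum in (15) is at most $4H'|\mathcal D|+4I\Lambda(y)$. Since $H'$ and $I$ do not depend on $y$, (b) follows. ∎

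*Lower bound in Theorem 1(b).* We first show that every $z\notin\mathcal Z(y)$ satisfies

$$K(y,R)\ge\frac{\min\{d_y(z),R\}}{3\|z-T_yz\|_{\mathcal P}}.\tag{17}$$

Put $\ell:=\|z-T_yz\|_{\mathcal P}$. By Fact 1, the orbit of $z$ converges to a fixed point, and all its steps have length at most $\ell$. Its first point $\hat z$ with $d_y(\hat z)\le R$ therefore satisfies $d_y(\hat z)\ge\min\{d_y(z),R\}-\ell$. Halving the error from $\hat z$ requires $K(y,R)\,\ell\ge d_y(\hat z)/2$. Since $K(y,R)\ge1$, (17) follows.

Next we show that $\Lambda(y)\lesssim K(y,R)$. This is clear if $\Lambda(y)\le2$. Otherwise, let $2\le\beta<\Lambda(y)$. There are $y'$ and $z'=(x',v',w')\in\mathcal Z(y')$ such that

$$\operatorname{dist}(Ax',\mathcal F(y))>\beta s,\qquad s:=\|y'-y\|>0.$$

Then $\beta s\lesssim d_y(z')$. By (8), $\beta s\le s+2G$, so $\beta s\le4G\lesssim R$. Since the proximity operator and the projection are nonexpansive,

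$$\|z'-T_yz'\|_{\mathcal P}=\|T_{y'}z'-T_yz'\|_{\mathcal P}\lesssim s.$$

Thus (17) gives $\beta\lesssim K(y,R)$. Let $\beta\uparrow\Lambda(y)$.

Finally, suppose $\chi=1$. Take $z^\star\in\mathcal Z(y)$ and $0\ne e\in\ker B$. Put $v:=v^\star+te$ and $z:=(x^\star,v,w^\star)$. Then $T_yz=(x^\star,\zeta,w^\star)$ with $\tau(\zeta-v)\in u^\star-\mathbb B\subset2\mathbb B$, so $\|z-T_yz\|_{\mathcal P}\lesssim1$.

Every $(x',v',w')\in\mathcal Z(y)$ satisfies $\Psi(v')\le\psi_{x'}(0)\le\frac12\|Ax'\|^2$, and $\mathcal F(y)$ is bounded. Hence $d_y(z)\to\infty$ as $t\to\infty$, and (17) gives $R\lesssim K(y,R)$. Adding the two lower bounds completes the proof. ∎

## 6. REFERENCES

[1] I. Selesnick, "Sparse regularization via convex analysis," *IEEE Trans. Signal Process.*, vol. 65, pp. 4481–4494, 2017.

[2] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, pp. 894–942, 2010.

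[3] R. Tibshirani, "Regression shrinkage and selection via the lasso," *J. R. Statist. Soc. B*, vol. 58, pp. 267–288, 1996.

[4] L. I. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, vol. 60, pp. 259–268, 1992.

[5] J. Abe, M. Yamagishi, and I. Yamada, "Convexity-edge-preserving signal recovery with linearly involved generalized minimax concave penalty function," *Proc. IEEE ICASSP*, 2019.

[6] J. Abe, M. Yamagishi, and I. Yamada, "Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition," *Inverse Problems*, vol. 36, 035012, 2020.

[7] W. Yata, K. Kume, and I. Yamada, "A linearly involved generalized Moreau enhanced model with non-quadratic smooth convex data fidelity functions," arXiv:2509.03258, 2025.

[8] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Programming Study*, vol. 14, pp. 206–214, 1981.

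[9] P. Latafat, N. M. Freris, and P. Patrinos, "A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[10] O. Fercoq, "Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient," arXiv:2206.03041, 2022.

[11] H. Lu and J. Yang, "On the geometry and refined rate of primal-dual hybrid gradient for linear programming," arXiv:2307.03664, 2023.

[12] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, "Active set identification and rapid convergence for degenerate primal-dual problems," arXiv:2602.10436, 2026.

[13] V. Roulet, N. Boumal, and A. d'Aspremont, "Computational complexity versus statistical performance on sparse recovery problems," *Information and Inference*, vol. 9, pp. 1–32, 2020.

[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

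[15] Y. Zhang and I. Yamada, "Piecewise linearity of min-norm solution map of a nonconvexly regularized convex sparse model," arXiv:2311.18438, 2023.

[16] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*, Amer. Math. Soc., 1995.

[17] I. Anagnostides and T. Sandholm, "Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," arXiv:2410.21636, 2024.

[18] F. J. Aragón Artacho and M. H. Geoffroy, "Characterization of metric regularity of subdifferentials," *J. Convex Anal.*, vol. 15, pp. 365–380, 2008.
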